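\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\operatorname{med}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\vare}{\varepsilon}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
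\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large Admissibility of the maximum likelihood estimator for}\\[2mm]
 {\bfseries\Large stochastic differential equations with time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that the solution of the linear stochastic delay differential equation
\[
 \dd X(t)=\theta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t)
\]
is observed up to time $T$, where $a$ is a known finite signed measure. We determine
when the maximum likelihood estimator (MLE) of $\theta\in\RR$ can be improved. Under
squared error loss, the MLE is either inadmissible for every $T$ or admissible for
all large $T$. The second case occurs if and only if, for some $T$, the Fisher
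information is square integrable on neither half-line. At an unstable parameter
point, where the classical efficiency theorems do not apply, we give a necessary and
sufficient condition for local asymptotic admissibility under every loss $|x|^p$,
$p\geq2$. It depends only on the order and the leading coefficients of the dominant
poles of the transfer function. The MLE is asymptotically inadmissible whenever
stability is lost through a transversal crossing of simple roots, and asymptotically
admissible whenever a pole has order at least three. In the inadmissible case we
construct estimators that are strictly better under every local alternative and,
uniformly on the whole parameter line, asymptotically no worse.
\end{abstract}

\section{Introduction}

The limit distributions of estimators in unstable and nearly unstable models are
known in great detail, see the survey of Chan \cite{Chan}. Much less is known about
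whether these estimators are the ones that should be used.

The question already arises for the Gaussian AR(1) process
\begin{equation}\label{AR1}
 X_k=\beta X_{k-1}+\vare_k,\quad k\in\{1,\dots,n\},\qquad X_0=0,
\end{equation}
with independent standard normal $\vare_k$. The least squares estimator $\hbeta_n$ is
the maximum likelihood estimator (MLE). For $|\beta|<1$ the model is locally
asymptotically normal, and a theorem of H\'ajek \cite{Haj} shows that $\hbeta_n$ is
locally asymptotically admissible: a competitor that is better under one local
alternative must be worse under another. For $\beta=1+\alpha/n$, the statistic
$n(\hbeta_n-1)$ converges in distribution to the MLE of $\alpha$ in the
Ornstein--Uhlenbeck model
\begin{equation}\label{OU}
 \dd U(t)=\alpha U(t)\,\dd t+\dd W(t),\quad t\in[0,1],\qquad U(0)=0,
\end{equation}
see Chan and Wei \cite{ChanWei} and Phillips \cite{Phi}. The log-likelihood of
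\eqref{OU} is quadratic in $\alpha$, but the observed information is random and its
law depends on $\alpha$. In the terminology of Jeganathan \cite{Jeg}, the model is
locally asymptotically Brownian functional. The efficiency theorems for normal and
mixed normal limits give no verdict on the MLE here.

The same gap appears for the stochastic delay differential equation (SDDE)
\begin{equation}\label{SDDE}
 \dd X(t)=\theta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),\qquad t\geq0,
\end{equation}
where $a\ne0$ is a finite signed measure on $[-r,0]$. Following the analysis of a
two-parameter equation by Gushchin and K\"uchler \cite{GusKuc}, Benke and Pap
\cite{BP15,BP17} described the local behaviour of the likelihood of \eqref{SDDE}. In
\cite{BP19} they showed that, near an unstable point, the MLE converges to the MLE in
a linear system without delay. This system is determined by an integer $m\geq0$ and
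by finitely many complex numbers $c_\lambda$. Their result reduces the problem of
optimality to the limit system, but does not address it.

The present paper solves this problem. Our main result (Theorems \ref{limit} and
\ref{main}) states that, for each loss $|x|^p$ with $p\geq2$, the MLE is locally
asymptotically inadmissible at an unstable point if and only if
\begin{itemize}
\item $m=0$ and the numbers $\Re c_\lambda$ are all positive or all negative, or
\item $m=1$ and the numbers $c_\lambda$ are real and all positive or all negative.
\end{itemize}
The first case contains the unit root of \eqref{AR1} and every transversal crossing
of a simple pair of roots, as in a Hopf bifurcation. The improvement is not of the
Hodges type: the ratio of the risks has a limit below one under every local
alternative, and is at most $1+o(1)$ uniformly in $\theta\in\RR$. At all other
unstable points, an estimator that is asymptotically as good as the MLE is
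asymptotically equivalent to it.

Behind this dichotomy is an exact integral test. For experiments with quadratic
log-likelihood and Fisher information $I$, and under moment conditions, the MLE is
admissible for squared error if and only if
\begin{equation}\label{test}
 \int_{-\infty}^0I(\theta)^2\,\dd\theta=\int_0^\infty I(\theta)^2\,\dd\theta=\infty,
\end{equation}
see Section \ref{sec:test}. In Section \ref{sec:fixed} we deduce that, for every
one-parameter linear system with delay, the MLE is either inadmissible for every
horizon or admissible for all large horizons. For \eqref{SDDE} with zero initial path
we decide between the two for all piecewise smooth $a$. In particular, the MLE in
\eqref{OU} is inadmissible, and we show that it is beaten at every $\alpha\in\RR$ by
the median of $\halpha$, $0$ and $\halpha+2$.

Earlier optimality results at critical points are of a different kind. Greenwood and
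Wefelmeyer \cite{GreWef} and Gushchin \cite{Gus} obtained bounds for errors normalized
by the observed information, or for sequential sampling; see also Ploberger and
Phillips \cite{PloPhi}. Ploberger \cite{Plo} studied admissibility of tests. Random
normalization does change the answer, see Remark \ref{weighted}. The bias of the MLE
in \eqref{OU} is classical (Liptser and Shiryaev \cite[Chapter 17]{LipShi}, Yu
\cite{Yu}), and truncated bias corrections have been proposed and studied by
simulation, for example by Roy and Fuller \cite{RoyFul}. We have not found a
domination or admissibility theorem in this literature.

Integral tests for admissibility in full exponential families go back to Karlin
\cite{Kar} and Brown \cite{Bro}; our families are curved. Condition \eqref{test} is
what the criterion of Ghosh and Sinha \cite{GhoSin} for second order admissibility
formally suggests. That criterion concerns one term of a large sample expansion in a
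regular model, whereas \eqref{test} concerns the exact risk in a model that need not
be close to a normal one. Our proofs of admissibility use the method of Blyth
\cite{Bly}, much as in Brown and Hwang \cite{BroHwa}. The proof of necessity in
\eqref{test} uses the stochastic monotonicity of the MLE, a property familiar from
sequential analysis, see Emerson and Fleming \cite{EmeFle}. Losses with $p<2$ and
general multiparameter models are not treated.

\section{Preliminaries}

Throughout, $C$ denotes a finite positive constant that may change from line to line,
and $\med(x,y,z)$ is the median of three real numbers. In order to treat \eqref{SDDE}
and its limit systems together, consider
\begin{equation}\label{system}
 \begin{cases}
 \dd X(t)=\int_{[-r,0]}a_0(\dd u)X(t+u)\,\dd t
          +\Sigma\bigl(\theta Y(t)\,\dd t+\dd W(t)\bigr),\\[1mm]
 Y(t)=\int_{[-r,0]}a(\dd u)X(t+u),
 \end{cases}\qquad t\geq0.
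\end{equation}
Here $X$ takes values in $\RR^n$, $W$ is a standard Wiener process in $\RR^d$,
$\Sigma$ is an $n\times d$ matrix of rank $d$, and $a_0$ and $a$ are $n\times n$ and
$d\times n$ matrices of finite signed measures. The initial path on $[-r,0]$ is
continuous and deterministic. Only $\theta\in\RR$ is unknown.

By variation of constants,
\begin{equation}\label{Yrep}
 Y(t)=y_\theta(t)+\int_0^tk_\theta(t-s)\,\dd W(s),
\end{equation}
where $y_\theta$ and $k_\theta$ are deterministic. They are locally bounded in
$(\theta,t)$ by Gronwall's inequality. The process
$Z(t):=\theta\int_0^tY(s)\,\dd s+W(t)$ can be computed from $X$. Put
\[
 S_T:=\int_0^TY(t)^\top\dd Z(t),\qquad J_T:=\int_0^T|Y(t)|^2\,\dd t,\qquad
 I_T(\theta):=\EE_\theta J_T .
\]
By Girsanov's theorem \cite[Section 7.6]{LipShi}, the laws $\PP_{\theta,T}$ of
$X|_{[-r,T]}$ are equivalent, and
\begin{equation}\label{RN}
 \frac{\dd\PP_{\theta,T}}{\dd\PP_{0,T}}
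 =\exp\Bigl\{\theta S_T-\frac12\theta^2J_T\Bigr\}.
\end{equation}
Under $\PP_{\theta,T}$ the score $M_{\theta,T}:=S_T-\theta J_T$ equals
$\int_0^TY(t)^\top\dd W(t)$. It has mean $0$ and variance $I_T(\theta)$, so $I_T$ is
the Fisher information. Since the laws are equivalent, $I_T$ is either identically
zero or everywhere positive.

\begin{Lem}\label{moments}
Let $T>0$, $\theta\in\RR$ and $N\in\NN$.
\begin{enumerate}
\item[\textup{(i)}] For $s\geq1$ we have
 $\EE_\theta J_T^s+\EE_\theta|M_{\theta,T}|^{2s}\leq C_sI_T(\theta)^s$.
\item[\textup{(ii)}] For $u\geq0$ we have
 $\EE_\theta\ee^{-uJ_{NT}}\leq(1+2uI_T(\theta)/N)^{-N/2}$.
\item[\textup{(iii)}] If $I_T>0$, then $J_T>0$ almost surely, and
 $\EE_\theta J_{NT}^{-s}\leq C_{s,N}I_T(\theta)^{-s}$ for $0<s<N/2$.
\end{enumerate}
The constants do not depend on $T$ or $\theta$.
\end{Lem}

\noindent\textbf{Proof.}
Since $Y(t)$ is Gaussian, $(\EE_\theta|Y(t)|^{2s})^{1/s}\leq C_s\EE_\theta|Y(t)|^2$.
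The inequalities of Minkowski and Burkholder--Davis--Gundy now give (i).

Let $\eta$ be a Gaussian element of a Hilbert space, and let $V$ be the trace of its
covariance. Diagonalizing the covariance, we obtain
\[
 \EE\,\ee^{-u\|\eta\|^2}
 \leq(1+2uV)^{-1/2}\exp\Bigl\{-\frac{u\|\EE\eta\|^2}{1+2uV}\Bigr\}.
\]
Take $\eta=Y|_{[0,T]}$, so that $I_T(\theta)=V+\|\EE\eta\|^2$. By \eqref{Yrep},
conditionally on the past up to time $jT$, the process $Y(jT+\cdot)|_{[0,T]}$ is
Gaussian with the same covariance as $\eta$. Successive conditioning yields
\[
 \EE_\theta\ee^{-uJ_{NT}}
 \leq(1+2uV)^{-N/2}\exp\Bigl\{-\frac{u\|\EE\eta\|^2}{1+2uV}\Bigr\}
 \leq\Bigl(1+2uV+\frac{2u}N\|\EE\eta\|^2\Bigr)^{-N/2},
\]
where we used $\ee^{-x}\leq(1+2x/N)^{-N/2}$. This proves (ii). Letting $u\to\infty$
with $N=1$ shows that $J_T>0$. The moment bound follows from
$\Gamma(s)x^{-s}=\int_0^\infty u^{s-1}\ee^{-ux}\,\dd u$.
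\proofend

Thus, whenever $I_T>0$, the MLE exists almost surely and equals
$\htheta_T=S_T/J_T$.

\section{An integral test for admissibility}\label{sec:test}

An experiment $(\PP_\theta)_{\theta\in\RR}$ will be called \emph{quadratic} if
\[
 L_\theta:=\frac{\dd\PP_\theta}{\dd\PP_0}
 =\exp\Bigl\{\theta S-\frac12\theta^2J\Bigr\},\qquad\theta\in\RR,
\]
for some statistics $S$ and $J>0$. Write $\htheta:=S/J$,
$I(\theta):=\EE_\theta J$ and
\[
 M_\theta:=J(\htheta-\theta),\qquad\text{so that}\qquad
 \partial_\theta L_\theta=M_\theta L_\theta .
\]
The risk of an estimator $\delta$ is
$R_p(\delta,\theta):=\EE_\theta|\delta-\theta|^p$. An estimator is \emph{admissible}
if no other estimator has a risk that is nowhere larger and somewhere smaller. Unless
stated otherwise, $p=2$. We use the following condition.
\begin{enumerate}
\item[(M)] The function $I$ is locally bounded, and there is a constant $K$ such that
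for all $\theta\in\RR$,
\[
 \EE_\theta M_\theta=0,\qquad\EE_\theta M_\theta^2=I(\theta),\qquad
 \max\{\EE_\theta M_\theta^4,\ \EE_\theta J^2\}\leq KI(\theta)^2 .
\]
\end{enumerate}
By Lemma \ref{moments}, it holds for every system \eqref{system} with $I_T>0$.

\begin{Lem}\label{Lip}
Under \textup{(M)}, the function $I^{-1/2}$ is Lipschitz with constant $\sqrt K/2$.
In particular, if $I$ is square integrable on a half-line, then $I$ tends to zero
along that half-line.
\end{Lem}

\noindent\textbf{Proof.}
We have $\EE_u|JM_u|\leq\sqrt KI(u)^{3/2}$, and Fubini's theorem gives
$I(\theta')-I(\theta)=\int_\theta^{\theta'}\EE_u(JM_u)\,\dd u$. Hence
$|I'|\leq\sqrt KI^{3/2}$ almost everywhere, which is the first claim. It implies that
if $I(\theta)\geq\vare$, then $I$ is bounded below on $[\theta-1,\theta+1]$ by a
positive number depending only on $\vare$ and $K$. The second claim follows.
\proofend

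\begin{Thm}\label{inadm}
Consider a quadratic experiment that satisfies \textup{(M)} and
$\int_0^\infty I(u)^2\,\dd u<\infty$. For all sufficiently small $\vare>0$, the
estimator
\[
 \delta:=\htheta-\vare J\int_0^{\max\{\htheta,0\}}I(u)^2\,\dd u
\]
satisfies $\EE_\theta[(\delta-\theta)^2-(\htheta-\theta)^2]<0$ for every
$\theta\in\RR$. Consequently, under \textup{(M)} the MLE is inadmissible whenever
\eqref{test} fails.
\end{Thm}

The correction is proportional to the observed information, and not to its inverse.
This choice turns the cross term in the risk into a covariance with the score, whose
sign is known exactly.

\medskip
\noindent\textbf{Proof of Theorem \ref{inadm}.}
Put $\psi(x):=\int_0^{\max\{x,0\}}I(u)^2\,\dd u$ and $B:=\sup\psi<\infty$. The
expectation in the statement equals $-2\vare G(\theta)+\vare^2H(\theta)$, where
\[
 G(\theta):=\EE_\theta[M_\theta\psi(\htheta)]
 =\EE_\theta\bigl[J(\htheta-\theta)(\psi(\htheta)-\psi(\theta))\bigr],\qquad
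 H(\theta):=\EE_\theta[J^2\psi(\htheta)^2].
\]
The second form of $G$ uses $\EE_\theta M_\theta=0$, and its integrand is
non-negative because $\psi$ is non-decreasing. It suffices to show that $G>0$ and
$H\leq CG$ on $\RR$.

Let $\theta\geq0$ and write $I=I(\theta)$. By H\"older's inequality,
\[
 \EE_\theta[M_\theta\one_{\{\htheta>\theta\}}]=\frac12\EE_\theta|M_\theta|
 \geq\frac{(\EE_\theta M_\theta^2)^{3/2}}{2(\EE_\theta M_\theta^4)^{1/2}}
 \geq\frac12\sqrt{I/K}.
\]
Put $h:=1/(4\sqrt{KI})$. The event $\{\theta<\htheta\leq\theta+h\}$ contributes at
most $hI=\frac14\sqrt{I/K}$ to the left side. By Lemma \ref{Lip},
$I(u)^2\geq(8/9)^4I^2\geq I^2/2$ for $u\in[\theta,\theta+h]$. Therefore
\[
 G(\theta)\geq(\psi(\theta+h)-\psi(\theta))\,
 \EE_\theta[M_\theta\one_{\{\htheta>\theta+h\}}]
 \geq\frac{hI^2}2\cdot\frac14\sqrt{I/K}=\frac{I^2}{32K}.
\]
Since $H(\theta)\leq KB^2I^2$, the claim holds on $[0,\infty)$.

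Let $\theta\leq0$. Only the event $\{\htheta>0\}$ contributes to $G$ and $H$, and on it
\[
 L_\theta=\exp\{-J(|\theta|\htheta+\theta^2/2)\}\leq\exp\{-J\theta^2/2\}.
\]
This event has positive probability by the previous step. Choose $N$ so large that
\[
 \gamma:=\EE_0\bigl[J\htheta\psi(\htheta)
 \one_{\{J\leq N,\ 0<\htheta\leq N\}}\bigr]>0 .
\]
Then
\begin{equation}\label{Glow}
 G(\theta)=\EE_0[J(\htheta+|\theta|)\psi(\htheta)L_\theta]
 \geq\gamma\exp\{-N^2|\theta|-N\theta^2/2\}.
\end{equation}
As $H(\theta)\leq H(0)$, this settles $\theta\in[-1,0]$. For $\theta\leq-1$, put
$N':=N+2N^2$. The part of $H(\theta)$ coming from $\{J\leq N'\}$ is at most
$N'BG(\theta)$, because $\htheta+|\theta|\geq1$. The part coming from $\{J>N'\}$ is
at most $H(0)\ee^{-N'\theta^2/2}\leq H(0)G(\theta)/\gamma$, by \eqref{Glow}. This
proves the first assertion.

If the risk of the MLE is finite somewhere, then $\delta$ dominates it. Otherwise a
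constant estimator does. The negative half-line is handled by the reflection
$\theta\mapsto-\theta$.
\proofend

For the converse we include the weighted loss $J(\delta-\theta)^2$ and higher powers,
which are needed in Section \ref{sec:limit}.

\begin{Pro}\label{adm}
Consider a quadratic experiment and either of the following situations.
\begin{enumerate}
\item[\textup{(i)}] The loss is $J^q(\delta-\theta)^2$ with $q\in\{0,1\}$, the risk
of $\htheta$ is locally bounded, and $\EE_\theta J^{q-2}\leq1/w(\theta)$ for a
positive continuous function $w$ that is integrable on neither half-line.
\item[\textup{(ii)}] The loss is $|\delta-\theta|^p$ with $p\geq2$, and
$\sup_\theta\EE_\theta J^{-p}<\infty$.
\end{enumerate}
Then every estimator whose risk is nowhere larger than that of $\htheta$ equals
$\htheta$ almost surely. In particular, $\htheta$ is admissible.
\end{Pro}

\noindent\textbf{Proof.}
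Suppose that $\delta_0$ is a counterexample and put $\delta:=(\delta_0+\htheta)/2$.
The loss is strictly convex and the laws are equivalent. Hence the gain $D(\theta)$,
defined as the risk of $\htheta$ minus the risk of $\delta$, is positive wherever
$\htheta$ has finite risk.

(i) Let $\varphi$ be Lipschitz with compact support and let $g:=\delta-\htheta$.
Integration by parts in $\theta$ gives, for each sample point,
\[
 \int\bigl[(\htheta-\theta)^2-(\delta-\theta)^2\bigr]\varphi^2L_\theta\,\dd\theta
 =\int\Bigl[\frac{4g}J\varphi\varphi'-g^2\varphi^2\Bigr]L_\theta\,\dd\theta
 \leq\frac4{J^2}\int(\varphi')^2L_\theta\,\dd\theta .
\]
Multiplying by $J^q$ and taking $\EE_0$, we get
\begin{equation}\label{Blyth}
 \int D(\theta)\varphi(\theta)^2\,\dd\theta
 \leq4\int\varphi'(\theta)^2\,\EE_\theta J^{q-2}\,\dd\theta .
\end{equation}
Take $\varphi=1$ on $[-1,1]$ and $\varphi(\theta)=\int_\theta^nw\big/\int_1^nw$ on
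$[1,n]$. Define it in the same way on $[-n,-1]$, and let it vanish elsewhere. The
right side of \eqref{Blyth} is at most $4/\int_1^nw+4/\int_{-n}^{-1}w$, which tends
to zero. This contradicts $\int_{-1}^1D>0$.

(ii) Use the prior density $\ee^{-|\theta|/n}$ and put $\eta:=1/(n\sqrt J)$. The
posterior density of $\xi:=\sqrt J(\theta-\htheta)$ is the standard normal density
times the exponential of an $\eta$-Lipschitz function. By the likelihood ratio order,
$\xi$ lies stochastically between $N(-\eta,1)$ and $N(\eta,1)$. Let $\EE^*$ denote
posterior expectation and let $\ell(x):=|x|^p$. Then $\EE^*\ell(\xi)\leq C(1+\eta^p)$,
and for $\eta\leq1$ we also have $|\EE^*\ell'(\xi)|\leq C\eta$ and
$\EE^*|\xi|^{p-2}\geq1/C$. Since
$\ell(x-v)\geq\ell(x)-\ell'(x)v+C^{-1}|x|^{p-2}v^2$ for $p\geq2$, it follows that
\[
 \sup_{v\in\RR}\EE^*[\ell(\xi)-\ell(\xi-v)]\leq C(\eta^2+\eta^p)
 \qquad\text{for all }\eta>0.
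\]
Multiply these bounds by $J^{-p/2}$ and integrate over the sample. The first one shows
that $\htheta$ has finite integrated risk, so $D>0$ almost everywhere. The last one
gives
\[
 \int D(\theta)\ee^{-|\theta|/n}\,\dd\theta
 \leq C\int\EE_\theta\bigl[n^{-2}J^{-1-p/2}+n^{-p}J^{-p}\bigr]
 \ee^{-|\theta|/n}\,\dd\theta\leq\frac Cn,
\]
which is impossible for large $n$.
\proofend

\begin{Cor}\label{iff}
Suppose that a quadratic experiment satisfies \textup{(M)}, that
$\EE_\theta J^{-2}\leq CI(\theta)^{-2}$ for all $\theta$, and that $\htheta$ has
locally bounded risk. Then $\htheta$ is admissible if and only if \eqref{test} holds.
\end{Cor}

\begin{Rem}\label{other}
These results are not restricted to \eqref{system}. Consider the square root diffusion
$\dd X=(b+\theta X)\,\dd t+\sqrt X\,\dd W$ on $[0,1]$ with $X(0)=0$ and known $b>0$,
which is the limit of nearly critical branching processes with immigration. Here
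$J=\int_0^1X(t)\,\dd t$, and $X(t)$ has a gamma law with shape $2b$. So (M) follows as
in Lemma \ref{moments}(i). Since $I(\theta)\leq b/|\theta|$ for $\theta<0$, the MLE is
inadmissible.

In the model \eqref{AR1} we have $J=\sum_{k=1}^{n-1}X_k^2$, and successive
conditioning gives $\EE_\beta\ee^{-uJ}\leq(1+2u)^{-(n-1)/2}$. For $n\geq6$, the
moments $\EE_\beta J^{-s}$ with $0<s<5/2$ are therefore bounded in $\beta$. By
H\"older's inequality and Proposition \ref{adm}(i), $\hbeta_n$ is admissible.
\end{Rem}

\section{Models with a fixed time horizon}\label{sec:fixed}

\begin{Thm}\label{dichotomy}
Consider any system \eqref{system}, and let $T$ be such that $I_T>0$.
\begin{enumerate}
\item[\textup{(i)}] If $I_T$ does not satisfy \eqref{test}, then $\htheta_T$ is
inadmissible.
\item[\textup{(ii)}] If $I_T$ satisfies \eqref{test}, then $\htheta_{T'}$ is
admissible for every $T'\geq5T$.
\end{enumerate}
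Hence the MLE is admissible for all large horizons if and only if \eqref{test} holds
for some horizon. Otherwise it is inadmissible for every horizon at which it is
defined.
\end{Thm}

\noindent\textbf{Proof.}
Part (i) is Theorem \ref{inadm}. For (ii), Lemma \ref{moments}(iii) gives
$\EE_\theta J_{T'}^{-s}\leq CI_T(\theta)^{-s}$ for $0<s<5/2$, and $I_T$ is continuous
by Lemma \ref{Lip}. The risk of $\htheta_{T'}$ is at most
$(\EE_\theta J_{T'}^{-9/4})^{8/9}(\EE_\theta M_{\theta,T'}^{18})^{1/9}$, which is
locally bounded. Apply Proposition \ref{adm}(i) with $q=0$ and $w=I_T^2/C$.
\proofend

For the scalar equation, the alternative can be read off from the delay measure. Call
$a$ \emph{piecewise smooth} if it is the sum of finitely many atoms and of a measure
with a piecewise $C^2$ density $f$ on $[-r,0]$. We extend $f$ by zero to
$(-\infty,-r)$ and put $f(0):=f(0-)$.

\begin{Thm}\label{measures}
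Consider \eqref{SDDE} with zero initial path.
\begin{enumerate}
\item[\textup{(i)}] If $a(\{0\})\ne0$, then $\htheta_T$ is inadmissible for every
$T>0$.
\item[\textup{(ii)}] If $a([-t,0])=o(t)$ as $t\downarrow0$, then $\htheta_T$ is
admissible for all large $T$.
\item[\textup{(iii)}] Let $a$ be piecewise smooth with $a(\{0\})=0$. If $a$ has no
atoms, $f$ has no jumps in $(-\infty,0)$, and $f(0)\ne0$, then $\htheta_T$ is
inadmissible for every $T>0$. In all other cases it is admissible for all large $T$.
\end{enumerate}
\end{Thm}

For a finite sum of point delays, the MLE is thus inadmissible for large $T$ exactly
when one of the delays is zero. The answer can depend on the horizon. For the uniform
delay on $[-1,0]$ studied in \cite{BP15}, the MLE is admissible for large $T$, because
the density jumps at $-1$. For $T\leq1$ it is inadmissible, since the density may then
be continued without a jump to the left of $-1$ and the experiment does not change.

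\medskip
\noindent\textbf{Proof of Theorem \ref{measures}.}
Put $A(t):=a([-t,0])$ and $\ta(z):=\int_{[-r,0]}\ee^{zu}\,a(\dd u)$. The function $A$
is bounded, its Laplace transform is $\ta(z)/z$, and
$Y(t)=\int_0^tA(t-s)\,\dd X(s)$. Hence $y_\theta=0$, and for large $\Re z$,
\begin{equation}\label{kernel}
 k_\theta=\sum_{n\geq1}\theta^{n-1}A^{*n},\qquad
 \int_0^\infty\ee^{-zt}k_\theta(t)\,\dd t=\frac{\ta(z)}{z-\theta\ta(z)},\qquad
 I_T(\theta)=\int_0^T(T-t)k_\theta(t)^2\,\dd t .
\end{equation}
We may multiply $a$ by a non-zero constant, as this only rescales the parameter.

\emph{Proof of} (i). Let $a(\{0\})=1$, and choose $x_0>0$ such that
$|\ta(z)-1|\leq1/2$ for $\Re z\geq x_0$. For $\theta=-\mu<0$ and such $z$, we have
$|z+\mu\ta(z)|\geq|z+\mu|/2$. The transform in \eqref{kernel} is therefore holomorphic
and bounded by $3/|z+\mu|$ on this half-plane. The theorems of Paley--Wiener and
Plancherel give $I_T(-\mu)\leq C/\mu$, and Theorem \ref{dichotomy}(i) applies.

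\emph{Proof of} (ii). Choose $T$ such that $A$ does not vanish almost everywhere on
$[0,T]$. For each $\vare>0$ there is $C_\vare$ with
$|A(t)|\leq\vare t\ee^{C_\vare t}$ for all $t\geq0$, and then
\[
 |A^{*n}(t)|\leq\vare^n\ee^{C_\vare t}\frac{t^{2n-1}}{(2n-1)!}.
\]
Thus $F(\theta):=\int_0^T(T-t)k_\theta(t)A(t)\,\dd t$ is entire, and both functions
$w\mapsto F(\pm w^2)$ are of exponential type zero. Suppose that $I_T$ is square
integrable on a half-line. By Lemma \ref{Lip} and the Cauchy--Schwarz inequality, one
of these two functions tends to zero as $w\to\pm\infty$ on the real axis. An entire
function of exponential type zero that is bounded on the real axis is constant
\cite[Chapter 6]{Boas}. So $F(0)=0$, contrary to the choice of $T$. Hence Theorem
\ref{dichotomy}(ii) applies.

\emph{Proof of} (iii). Let $\beta_j\ne0$ be the masses of the atoms, located at
$-\tau_j$, and let $\gamma_j\ne0$ be the jumps of $f$, located at $-\sigma_j$. Here
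$0<\tau_1<\tau_2<\cdots$ and $0<\sigma_1<\sigma_2<\cdots$. Two integrations by parts
give, uniformly in $\Re z\geq1$,
\begin{equation}\label{expansion}
 \ta(z)=\sum_j\beta_j\ee^{-\tau_jz}
 +\frac1z\Bigl(f(0)-\sum_j\gamma_j\ee^{-\sigma_jz}\Bigr)+O(|z|^{-2}).
\end{equation}

Suppose first that there are neither atoms nor jumps and that $f(0)=1$. Then
$|z\ta(z)-1|\leq C_0/|z|$ for some $C_0\geq1$. Let $\theta=-\omega^2$ with $\omega>0$,
and let $\Re z\geq4C_0$. We have $|z^2+\omega^2|\geq3\omega^2/4$ if $|z|\leq\omega/2$,
and $|z^2+\omega^2|\geq\omega\Re z$ in general. Considering $|z|\leq\omega/2$ and
$|z|>\omega/2$ separately, we get $\omega^2C_0/|z|\leq|z^2+\omega^2|/2$. The transform
in \eqref{kernel} is therefore holomorphic and bounded by $C/|z^2+\omega^2|$ on this
half-plane. Since $1/(z^2+\omega^2)$ is the transform of $\omega^{-1}\sin\omega t$, we
obtain $I_T(-\omega^2)\leq C/\omega^2$. The MLE is inadmissible by Theorem
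\ref{dichotomy}(i).

If $f(0)=0$, then (ii) applies. For the remaining cases we need the implication
\begin{equation}\label{root}
 z=\theta\ta(z),\quad\Re z\geq1\qquad\Longrightarrow\qquad
 \ee^{T\Re z}\leq C_T|\theta|\bigl(1+|\theta|\sqrt{I_T(\theta)}\bigr).
\end{equation}
To prove it, let $\phi(t):=\ee^{zt}$ and $\chi:=\phi-\theta A*\phi$. Since
$\theta\int_0^\infty\ee^{-zu}A(u)\,\dd u=1$, we have
$\chi(t)=\theta\int_0^\infty A(t+u)\ee^{-zu}\,\dd u$, so $|\chi|\leq C|\theta|/\Re z$.
Also $\phi=\chi+\theta k_\theta*\chi$, and convolution with $k_\theta$ has
Hilbert--Schmidt norm $\sqrt{I_T(\theta)}$ on $L^2[0,T]$. Comparing this with
$\|\phi\|^2=(\ee^{2T\Re z}-1)/(2\Re z)$ gives \eqref{root}.

It now suffices to find, on each half-line, real numbers $\theta_n=z_n/\ta(z_n)$ with
$|\theta_n|\to\infty$ and $\Re z_n\geq c\log|\theta_n|$ for some $c>0$. Indeed,
\eqref{root} then shows that $I_T(\theta_n)\to\infty$ for $T>2/c$, and \eqref{test}
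follows from Lemma \ref{Lip}.

If $a$ has an atom, put $z=(2\tau_1)^{-1}\log y+\ii y$ and let $y\to\infty$. By
\eqref{expansion},
\[
 z/\ta(z)=\beta_1^{-1}z\,\ee^{\tau_1z}(1+o(1)).
\]
The modulus is of order $y^{3/2}$, and a continuous argument is $\tau_1y+O(1)$. So real
values of both signs occur for arbitrarily large $y$.

If $a$ has no atoms, $f$ has a jump and $f(0)=1$, put
$z=(2\sigma_1)^{-1}\log y+\ii y$. Then
\[
 z/\ta(z)=-y^2\bigl(1+\gamma_1y^{-1/2}\ee^{-\ii\sigma_1y}+o(y^{-1/2})\bigr).
\]
The imaginary part changes sign for arbitrarily large $y$, which gives a sequence
$\theta_n\to-\infty$. A sequence $\theta_n\to\infty$ is obtained from real
$z\to\infty$, for which $z/\ta(z)\sim z^2$.
\proofend

\section{Nearly unstable models}\label{sec:limit}

Return to \eqref{SDDE} with an arbitrary continuous deterministic initial path. A point
$\vartheta\in\RR$ is \emph{unstable} if the transfer function
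\[
 \frac{\ta(z)}{z-\vartheta\ta(z)}
\]
has no pole with positive real part and at least one pole on the imaginary axis. This
is the condition $v_\vartheta^*=0$ of \cite{BP17,BP19}. Let $m+1$ be the largest order
of a pole on the axis, and let $\Lambda$ be the finite set of poles of this order on
the axis. For $\lambda\in\Lambda$, let $c_\lambda\ne0$ be the coefficient of
$(z-\lambda)^{-m-1}$ in the Laurent expansion at $\lambda$. We have
$c_{\overline\lambda}=\overline{c_\lambda}$.

The \emph{limit system} consists of the equations
\begin{equation}\label{limitSDE}
 \begin{cases}
 \dd U_{\lambda,0}(t)=\alpha c_\lambda U_{\lambda,m}(t)\,\dd t+\dd B_\lambda(t),\\
 \dd U_{\lambda,j}(t)=U_{\lambda,j-1}(t)\,\dd t,\qquad j\in\{1,\dots,m\},
 \end{cases}
 \qquad\lambda\in\Lambda,\quad\Im\lambda\geq0,
\end{equation}
with zero initial values and parameter $\alpha\in\RR$. The $B_\lambda$ are independent
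standard Wiener processes, with values in $\RR$ if $\lambda=0$ and in $\CC=\RR^2$
otherwise. This is the system of \cite{BP19}, with the complex coordinates multiplied
by $\sqrt2$. It has the form \eqref{system} with
$Y=(c_\lambda U_{\lambda,m})_\lambda$. In this section $S_t$, $J_t$ and $I_t$ refer to
\eqref{limitSDE}, $M_t$ is the score at the true parameter, and $\halpha:=S_1/J_1$.

\begin{Def}\label{onesided}
An unstable point $\vartheta$ is \emph{one-sided} if there is a sign
$\varsigma\in\{-1,1\}$ such that either
\begin{enumerate}
\item[(a)] $m=0$ and $\varsigma\Re c_\lambda>0$ for all $\lambda\in\Lambda$, or
\item[(b)] $m=1$ and $\varsigma c_\lambda\in(0,\infty)$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{Def}

When $\vartheta$ is replaced by $\vartheta+h$, the poles near $\lambda$ satisfy
$(z-\lambda)^{m+1}\sim hc_\lambda$. Thus (a) says that a small change of the parameter
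in one direction moves all critical poles transversally into the left half-plane.
Condition (b) says that it splits all the double poles along the imaginary axis, to
first order.

\begin{Thm}\label{limit}
Let $p\geq2$. The MLE $\halpha$ in the system \eqref{limitSDE} on $[0,1]$ is
inadmissible under the loss $|x|^p$ if and only if $\vartheta$ is one-sided. If
$\vartheta$ is one-sided with $\varsigma=1$, then there are $b>0$ and
$\alpha_0\in\RR$ such that
\begin{equation}\label{median}
 R_p\bigl(\med(\halpha,\alpha_0,\halpha+b),\alpha\bigr)<R_p(\halpha,\alpha)
 \qquad\text{for every }\alpha\in\RR.
\end{equation}
\end{Thm}

The case $\varsigma=-1$ follows by reflection. We first compute the Fisher
information. Put $\nu:=m+1$. By Brownian scaling,
\begin{equation}\label{scaling}
 (M_t,J_t,|Y(t)|^2)\text{ under }\alpha\quad\text{has the law of}\quad
 (t^\nu M_1,t^{2\nu}J_1,t^{2\nu-1}|Y(1)|^2)\text{ under }\alpha t^\nu .
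\end{equation}
In particular, $I_t(\alpha)=t^{2\nu}I_1(\alpha t^\nu)$.

\begin{Lem}\label{Fisher}
If $\vartheta$ is not one-sided, then $\inf_\alpha I_1(\alpha)>0$. If it is one-sided
with $\varsigma=1$, then $I_1(\alpha)\to\infty$ as $\alpha\to\infty$. In that case, as
$\alpha\to-\infty$, the product $|\alpha|I_1(\alpha)$ has a finite positive limit and
$|\alpha|\,\EE_\alpha|Y(1)|^2$ is bounded.
\end{Lem}

\noindent\textbf{Proof.}
We have $U_{\lambda,m}(t)=\int_0^te(\alpha c_\lambda,t-s)\,\dd B_\lambda(s)$, where
$e(w,\cdot)$ has the Laplace transform $1/(z^\nu-w)$. Thus, for $w\ne0$,
\[
 e(w,s)=\frac1\nu\sum_{z:\,z^\nu=w}z^{-m}\ee^{zs},\qquad
 I_1(\alpha)=\sum_{\lambda\in\Lambda}|c_\lambda|^2
 \int_0^1(1-s)|e(\alpha c_\lambda,s)|^2\,\dd s .
\]
Fix $\lambda$, and let $\alpha$ tend to $\infty$ or to $-\infty$, so that
$w=\alpha c_\lambda$ moves along a ray. There are three possibilities.

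First, some root of $z^\nu=w$ may have positive real part. This is always so for
$m\geq2$. With $\rho:=|w|^{1/\nu}$ we have $e(w,s)=\rho^{-m}e(w/|w|,\rho s)$. The
$L^2[0,\rho/2]$ norm of the fixed exponential sum $e(w/|w|,\cdot)$ grows exponentially
in $\rho$. Hence the term belonging to $\lambda$ tends to infinity.

Second, we may have $m=0$ and $\Re w=0$. The term is then a positive constant.

Otherwise, either $m=0$ and $\Re w<0$, or $m=1$ and $w<0$. Then $|e(w,s)|^2$ equals
$\ee^{2s\Re w}$ or $|w|^{-1}\sin^2(s\sqrt{|w|})$, respectively. The term is asymptotic
to a positive multiple of $1/|\alpha|$, and $\int_0^1|e(w,s)|^2\,\dd s\leq C/|\alpha|$.

The point $\vartheta$ is one-sided exactly when, in one of the two directions, the
third possibility holds for all $\lambda$. The first then holds in the other
direction. As $I_1$ is positive and continuous, the lemma follows.
\proofend

For $p=2$, the first assertion of Theorem \ref{limit} already follows from Lemma
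\ref{Fisher} and Theorem \ref{dichotomy}. To obtain \eqref{median} we need the sign of
a second order term in the risk. The scaling \eqref{scaling} converts a derivative in
$\alpha$ into a derivative in time, and this allows us to find the sign from first
order limit theorems.

\begin{Lem}\label{shift}
Let $\vartheta$ be one-sided with $\varsigma=1$, let $p\geq2$, and put
$\ell(x):=|x|^p$. As $\alpha\to-\infty$, we have $R_p(\halpha,\alpha)\to\infty$, and
$|\alpha|^{1-p/2}\,\EE_\alpha\ell'(\halpha-\alpha)$ has a finite negative limit.
\end{Lem}

\noindent\textbf{Proof.}
\emph{Step 1.} We show that
\begin{equation}\label{triple}
 \bigl(|\alpha|^{1/2}M_1,\ |\alpha|J_1,\ |\alpha||Y(1)|^2\bigr)
\end{equation}
converges in distribution as $\alpha\to-\infty$.

Let $m=0$. By \eqref{scaling}, the vector has the law of
$(t^{-1/2}M_t,t^{-1}J_t,|Y(t)|^2)$ under the parameter $-1$, with $t=|\alpha|$. Under
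this parameter $Y$ is an ergodic Ornstein--Uhlenbeck process. So $t^{-1}J_t$ tends to a
positive constant, $t^{-1/2}M_t$ is asymptotically normal, and $Y(t)$ converges in
distribution. Up to negligible errors, $M_t$ can be replaced by $M_{t-\sqrt t}$, and
$Y(t)$ by its part driven by the noise after time $t-\sqrt t$. These two are
independent, which gives joint convergence.

Let $m=1$. As all $c_\lambda$ are real, \eqref{triple} is a finite sum of independent
vectors, each belonging to a real process
\[
 Y(t)=\frac c\omega\int_0^t\sin(\omega(t-s))\,\dd B(s),\qquad
 c>0,\quad\omega=\sqrt{c|\alpha|}.
\]
With $\zeta(t):=\int_0^t\ee^{\ii\omega(1-s)}\,\dd B(s)$, this vector equals
\[
 \Bigl(\sqrt c\,\Im\int_0^1\zeta\,\dd\overline\zeta,\quad
 \frac c2\int_0^1\bigl[|\zeta(t)|^2-\Re(\ee^{2\ii\omega(t-1)}\zeta(t)^2)\bigr]\dd t,
 \quad c\,(\Im\zeta(1))^2\Bigr).
\]
As $\omega\to\infty$, the Gaussian martingale $\sqrt2\,\zeta$ converges in distribution
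in $C([0,1],\CC)$ to a planar Wiener process. Its quadratic variation is bounded, so the
stochastic integral converges jointly with it \cite[Theorem VI.6.22]{JSh}. The
oscillating integral tends to zero in probability, because the Riemann--Lebesgue lemma
holds uniformly on compact subsets of $C([0,1],\CC)$. This proves the convergence.

By Lemmas \ref{moments} and \ref{Fisher} and by \eqref{scaling}, all moments of
\eqref{triple} and of $(|\alpha|J_1)^{-1}$ stay bounded. The limit of the first
coordinate therefore has positive variance. Hence
$|\alpha|^{-1/2}(\halpha-\alpha)=|\alpha|^{1/2}M_1/(|\alpha|J_1)$ has bounded moments
and a non-zero limit in distribution. In particular, $R_p(\halpha,\alpha)\to\infty$.

\emph{Step 2.} Define, for $x\in\RR$ and $j>0$,
\[
 \kappa(x):=\ee^{x^2/2}\int_x^\infty\ell'(u)\ee^{-u^2/2}\,\dd u,\qquad
 \Phi(x,j):=j^{-p/2}\kappa(x/\sqrt j),\qquad
 \Psi(\alpha,t):=\EE_\alpha\Phi(M_t,J_t).
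\]
The function $\kappa$ is even and positive, and $\kappa'(x)=x\kappa(x)-\ell'(x)$. It is
of class $C^2$, and $\kappa$, $\kappa'$ and $\kappa''$ grow at most polynomially.
Writing $M_1=J_1(\halpha-\alpha)$ and denoting the likelihood by $L_\alpha$, we obtain
from the differential equation for $\kappa$ that
\[
 \partial_\alpha\bigl[\Phi(J_1(\halpha-\alpha),J_1)L_\alpha\bigr]
 =\ell'(\halpha-\alpha)L_\alpha .
\]
All moments of $M_t$, $J_t$, $J_t^{-1}$ and $Y(t)$ are locally bounded in
$(\alpha,t)\in\RR\times(0,\infty)$. Thus Fubini's theorem and It\^o's formula give
\begin{equation}\label{derivatives}
 \partial_\alpha\Psi(\alpha,1)=\EE_\alpha\ell'(\halpha-\alpha),\qquad
 \partial_t\Psi(\alpha,t)=\EE_\alpha\bigl[|Y(t)|^2\Phi_1(M_t,J_t)\bigr],
\end{equation}
where $\Phi_1:=\partial_j\Phi+\frac12\partial_x^2\Phi$. This function has the form
$j^{-1-p/2}\kappa_1(x/\sqrt j)$, with $\kappa_1$ continuous and of polynomial growth.

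By \eqref{scaling}, $\Psi(\alpha,t)=t^{-\nu p}\Psi(\alpha t^\nu,1)$. Differentiating at
$t=1$, we get
\[
 \alpha\,\partial_\alpha\Psi(\alpha,1)
 =p\Psi(\alpha,1)+\frac1\nu\EE_\alpha\bigl[|Y(1)|^2\Phi_1(M_1,J_1)\bigr].
\]
By Step 1, each term on the right converges after division by $|\alpha|^{p/2}$. Thus
\[
 |\alpha|^{-p/2}\Psi(\alpha,1)\to\gamma_0\in(0,\infty),\qquad
 |\alpha|^{-p/2}\alpha\,\partial_\alpha\Psi(\alpha,1)\to\gamma_1\in\RR .
\]
L'H\^opital's rule forces $\gamma_1=p\gamma_0/2$. By \eqref{derivatives}, the limit in
the statement is $-p\gamma_0/2$.
\proofend

\noindent\textbf{Proof of Theorem \ref{limit}.}
If $\vartheta$ is not one-sided, then Lemma \ref{Fisher}, \eqref{scaling} and Lemma
\ref{moments}(iii) with $N>2p$ give
\begin{equation}\label{negmom}
 \sup_{\alpha\in\RR}\EE_\alpha J_1^{-p}<\infty .
\end{equation}
So $\halpha$ is admissible by Proposition \ref{adm}(ii).

Let $\vartheta$ be one-sided with $\varsigma=1$. By Taylor's formula, Lemma \ref{shift}
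and the moment bounds in its proof, there are $\alpha_0<0$ and $\gamma>0$ such that
\[
 R_p(\halpha+b,\alpha)-R_p(\halpha,\alpha)\leq(-\gamma b+Cb^2)|\alpha|^{p/2-1},
 \qquad\alpha\leq\alpha_0,\quad0<b\leq1 .
\]
Fix $b$ so that the right side is negative, and let
$\delta:=\med(\halpha,\alpha_0,\halpha+b)$.

If $\alpha\leq\alpha_0$, then either $\delta=\halpha+b$ or
$\alpha\leq\alpha_0\leq\delta\leq\halpha+b$. So
$|\delta-\alpha|\leq|\halpha+b-\alpha|$, and \eqref{median} holds.

If $\alpha\geq\alpha_0$, then $\delta=\halpha$ on $\{\halpha\geq\alpha_0\}$, and
$\halpha<\delta\leq\alpha$ on $\{\halpha<\alpha_0\}$. The latter event has positive
probability, because under $\alpha_0$ the score has mean zero and positive variance.
So \eqref{median} holds again.
\proofend

For the Ornstein--Uhlenbeck process the constants can be made explicit, and the
resulting gain is the best possible at infinity.

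\begin{Pro}\label{explicit}
In the model \eqref{OU}, put
$D(\alpha):=R_2(\halpha,\alpha)-R_2(\med(\halpha,0,\halpha+2),\alpha)$. Then
\[
 D>0\text{ on }\RR,\qquad D\geq4(\sqrt2-1)\text{ on }(-\infty,0],\qquad
 \liminf_{\alpha\to-\inf ty}D(\alpha)=4 .
\]
No estimator has a gain over $\halpha$ whose lower limit as $\alpha\to-\infty$ exceeds
$4$.
\end{Pro}

\noindent\textbf{Proof.}
For $p=2$, the first identity in \eqref{derivatives} is the known bias formula
$\EE_\alpha\halpha-\alpha=\partial_\alpha\EE_\alpha J_1^{-1}$. We also use the Laplace
transform \cite[Section 17.3]{LipShi}
\[
 \EE_\alpha\ee^{-uJ_1}
 =\ee^{-\alpha/2}\Bigl(\cosh v-\frac\alpha v\sinh v\Bigr)^{-1/2},\qquad
 v=\sqrt{\alpha^2+2u}.
\]
Let $\alpha\leq0$. Integrating over $u$ and substituting $v=y-\alpha$, we get
\[
 \EE_\alpha J_1^{-1}=\int_0^\infty\ee^{-y/2}\,vQ^{-1/2}\,\dd y,\qquad
 Q:=1-y\,\frac{1-\ee^{-2v}}{2v}\in[1/2,1].
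\]
Since $v\,\partial_vQ=1-Q-y\ee^{-2v}\leq1-Q$, we have
\[
 \partial_v(vQ^{-1/2})\geq\tfrac12Q^{-3/2}(3Q-1)\geq1/\sqrt2 .
\]
This derivative is bounded and tends to $1$ as $\alpha\to-\infty$. Hence the bias is at
most $-\sqrt2$ and tends to $-2$. As in the proof of Theorem \ref{limit},
$D(\alpha)\geq-4(\EE_\alpha\halpha-\alpha)-4$ for $\alpha\leq0$, and $D(\alpha)>0$ for
$\alpha\geq0$. This gives all the lower bounds.

For the upper bound, Step 1 of Lemma \ref{shift} yields
$\EE_\alpha J_1^{-2}\sim4\alpha^2$, because $|\alpha|J_1\to1/2$. Inequality
\eqref{Blyth} with $q=0$ holds for the gain of any estimator. Apply it with
$\varphi(\alpha)=|\alpha|^{-1/2}\chi(n^{-1}\log|\alpha|)\one_{\{\alpha<0\}}$, where
$\chi\ne0$ is smooth and supported in $[1,2]$. As $n\to\infty$, the support of
$\varphi$ moves to $-\infty$ and the right side is $(4+o(1))\int\varphi^2$. The last
assertion follows.
\proofend

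In the model \eqref{AR1} with $\beta=1+\alpha/n$, the normalized error of
$\med(\hbeta_n,1,\hbeta_n+2/n)$ therefore has a limit law with a strictly smaller
second moment than that of $\hbeta_n$, for every $\alpha\in\RR$. This holds although
$\hbeta_n$ is admissible for each $n\geq6$, by Remark \ref{other}.

\begin{Rem}\label{weighted}
Lemmas \ref{moments} and \ref{Fisher} give $\EE_\alpha J_1^{-1}\leq C(1+|\alpha|)$ for
every limit system. By Proposition \ref{adm}(i) with $q=1$, the MLE is thus always
admissible under the loss $J_1(\delta-\alpha)^2$. Normalizing the error by the observed
information hides the dichotomy of Theorem \ref{limit}.
\end{Rem}

\section{Asymptotic admissibility of the maximum likelihood estimators}

Let $\vartheta$ be an unstable point of \eqref{SDDE}. From now on $M_{\theta,T}$, $J_T$
and $I_T$ refer to \eqref{SDDE} again, and $(S^*,J^*)$ denotes the pair $(S_1,J_1)$ of
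the limit system. Put
\[
 r_T:=T^{-m-1},\qquad S_T^*:=r_TM_{\vartheta,T},\qquad J_T^*:=r_T^2J_T,\qquad
 \halpha_T:=r_T^{-1}(\htheta_T-\vartheta)=S_T^*/J_T^* .
\]
By \eqref{RN}, the log-likelihood ratio of $\vartheta+\alpha r_T$ to $\vartheta$ is
$\alpha S_T^*-\alpha^2J_T^*/2$. We use the following result of Benke and Pap, see
\cite[Theorem 3.2]{BP17} and \cite[Section 3]{BP19}.

\begin{Thm}\label{BP}
Under $\PP_{\vartheta,T}$, as $T\to\infty$, the law of $(S_T^*,J_T^*)$ converges weakly
to the law of $(S^*,J^*)$ under $\alpha=0$.
\end{Thm}

Since our losses are unbounded, we need convergence of moments as well.

\begin{Lem}\label{UI}
Let $T\to\infty$ and $\alpha_T\to\alpha\in\RR$. Under
$\PP_{\vartheta+\alpha_Tr_T,T}$, the law of $\halpha_T$ converges weakly to the law of
$\halpha$ under $\alpha$, and every moment of $\halpha_T$ is bounded for large $T$.
\end{Lem}

\noindent\textbf{Proof.}
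Write $\theta_T:=\vartheta+\alpha_Tr_T$. The limiting likelihood ratio has mean one, by
\eqref{RN} for the limit system. By Theorem \ref{BP} and Le Cam's first and third
lemmas, the law of $(S_T^*,J_T^*)$ under $\theta_T$ converges to that of $(S^*,J^*)$
under $\alpha$. As $J^*>0$, the first claim follows.

In particular, $\EE_{\theta_T}\exp\{-J_T^*\}$ has a positive limit. By Lemma
\ref{moments}(ii) with $N=1$, it follows that $r_T^2I_T(\theta_T)$ is bounded. For fixed
$N\in\NN$ we have $r_T=N^{-m-1}r_{T/N}$. The weak convergence at the horizon $T/N$ and
Fatou's lemma therefore give $\liminf_Tr_T^2I_{T/N}(\theta_T)>0$. By Lemma
\ref{moments}(i) and (iii), every moment of $r_TM_{\theta_T,T}$ and of $1/J_T^*$ is
bounded for large $T$. Their product is $\halpha_T-\alpha_T$.
\proofend

Fix $p\geq2$. For large $T$ the risk of $\htheta_T$ is finite and positive at every
$\theta$, by Lemma \ref{moments}. For estimators $\delta_T$ based on $X|_{[-r,T]}$,
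define the relative risk
\[
 \varrho_T(\theta):=
 \frac{\EE_\theta|\delta_T-\theta|^p}{\EE_\theta|\htheta_T-\theta|^p}.
\]
The MLE is \emph{locally asymptotically inadmissible} at $\vartheta$ if there are
estimators with $\limsup_T\varrho_T(\vartheta+\alpha r_T)\leq1$ for all $\alpha\in\RR$,
and with strict inequality for some $\alpha$.

\begin{Thm}\label{main}
Let $\vartheta$ be an unstable point of \eqref{SDDE} and let $p\geq2$. The MLE is
locally asymptotically inadmissible at $\vartheta$ if and only if $\vartheta$ is
one-sided. More precisely, the following statements hold.
\begin{enumerate}
\item[\textup{(i)}] If $\vartheta$ is one-sided, then there are estimators $\delta_T$,
depending on the data only through $\htheta_T$, such that
\[
 \lim_{T\to\infty}\varrho_T(\vartheta+\alpha r_T)<1\quad\text{for every }\alpha\in\RR,
 \qquad\limsup_{T\to\infty}\ \sup_{\theta\in\RR}\varrho_T(\theta)\leq1 .
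\]
\item[\textup{(ii)}] Suppose that $\vartheta$ is not one-sided and that
$\limsup_T\varrho_T(\vartheta+\alpha r_T)\leq1$ for every $\alpha\in\RR$. Then
$r_T^{-1}(\delta_T-\htheta_T)\to0$ in $\PP_{\vartheta,T}$-probability, and
$\varrho_T(\vartheta+\alpha r_T)\to1$ for every $\alpha\in\RR$.
\end{enumerate}
\end{Thm}

Both cases occur. The equation $\dd X(t)=\theta X(t-1)\,\dd t+\dd W(t)$ is stable for
$-\pi/2<\theta<0$. At $\vartheta=0$ we have $m=0$ and $c_0=1$. At $\vartheta=-\pi/2$ we
have $m=0$, $\Lambda=\{\pm\ii\pi/2\}$ and $c_{\ii\pi/2}=-\ii/(1+\ii\pi/2)$, which has
negative real part. So both ends of the stability interval are one-sided.

For an example of (ii), recall that $z+\ee^{-z}$ has infinitely many zeros, all of them
non-real and in the open left half-plane. Let $P$ be the monic quartic that vanishes at
two conjugate pairs of them. For each such zero $\mu$, the quotient
$(z+\ee^{-z})/(z-\mu)$ is the transform of a finite complex measure on $[-1,0]$. By
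partial fractions, $z^4(z+\ee^{-z})/P(z)=z-\ta(z)$ for a finite signed measure $a$ on
$[-1,0]$. For this measure, $\vartheta=1$ is unstable with $m=2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Write $\theta=\vartheta+\alpha r_T$, and let
$\mathcal R_T(\alpha):=\EE_\theta|\halpha_T-\alpha|^p$. By Lemma \ref{UI},
$\mathcal R_T$ converges locally uniformly to the positive continuous function
$R_p(\halpha,\cdot)$.

(i) We may assume that $\varsigma=1$. Take $b$ and $\alpha_0$ from Theorem \ref{limit},
and put $g(x):=\med(x,\alpha_0,x+b)-x\in[0,b]$. Choose $N_T\to\infty$ so slowly that
\begin{equation}\label{slow}
 \sup_{|\alpha|\leq2N_T}|\mathcal R_T(\alpha)-R_p(\halpha,\alpha)|\to0,
\end{equation}
and define
\[
 \delta_T:=\htheta_T+r_T\,g(\halpha_T)\one_{\{\halpha_T\geq-N_T\}} .
\]
Since $g$ is bounded and continuous, Lemma \ref{UI} gives
\[
 \varrho_T(\vartheta+\alpha r_T)\to
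 \frac{R_p(\halpha+g(\halpha),\alpha)}{R_p(\halpha,\alpha)}
\]
locally uniformly in $\alpha$. The limit is less than one by \eqref{median}.

To prove the uniform bound, fix $N>|\alpha_0|$ and split the line into four parts.
\begin{itemize}
\item For $\alpha\geq\alpha_0$ we have $|\delta_T-\theta|\leq|\htheta_T-\theta|$ at
every sample point, so $\varrho_T\leq1$.
\item For $-N\leq\alpha\leq\alpha_0$, the locally uniform convergence gives
$\varrho_T\leq1$ for large $T$.
\item For $-2N_T\leq\alpha\leq-N$, Minkowski's inequality gives
$\varrho_T^{1/p}\leq1+b\,\mathcal R_T(\alpha)^{-1/p}$.
\item For $\alpha\leq-2N_T$, the two estimators differ only if
$\halpha_T-\alpha\geq N_T$, so $\varrho_T^{1/p}\leq1+b/N_T$.
\end{itemize}
By \eqref{slow}, we conclude that
\[
 \limsup_{T\to\infty}\ \sup_{\theta\in\RR}\varrho_T(\theta)^{1/p}
 \leq1+b\sup_{\alpha\leq-N}R_p(\halpha,\alpha)^{-1/p}.
\]
The right side tends to $1$ as $N\to\infty$, by Lemma \ref{shift}.

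(ii) Put $V_T:=r_T^{-1}(\delta_T-\vartheta)$. The hypothesis at $\alpha=0$ shows that
$V_T$ is tight under $\PP_{\vartheta,T}$ as $T\to\infty$. Every sequence of horizons
tending to infinity thus has a subsequence along which $(V_T,S_T^*,J_T^*)$ converges in
distribution to some $(V,S^*,J^*)$. By Le Cam's third lemma, the vector also converges
under $\vartheta+\alpha r_T$, and the limit law has the density
$\exp\{\alpha S^*-\alpha^2J^*/2\}$ with respect to the limit law for $\alpha=0$.

These laws form a quadratic experiment on $\RR^3$, in which $(S^*,J^*)$ is distributed
as in the limit system and $V$ is an estimator. By Fatou's lemma and the hypothesis,
$R_p(V,\alpha)\leq R_p(\halpha,\alpha)$ for all $\alpha$. Now \eqref{negmom} and
Proposition \ref{adm}(ii) give $V=S^*/J^*$ almost surely. As the sequence was
arbitrary, $V_T-\halpha_T\to0$ in $\PP_{\vartheta,T}$-probability.

By contiguity, the same holds under $\vartheta+\alpha r_T$. Fatou's lemma then gives
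$\liminf_T\varrho_T(\vartheta+\alpha r_T)\geq1$, which completes the proof.
\proofend

\end{document}
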